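Claude

*Autonomous unpublished manuscript*

Numerical Analysis

# Ordering the gradients in the Gram–Schmidt variant of MGDA: a sharp threshold for conflicting or weakly coupled criteria

*Ordre des gradients dans la variante de Gram–Schmidt de MGDA : un seuil exact pour des critères antagonistes ou faiblement couplés*

**ABSTRACT**

Orthonormalize $n$ linearly independent gradients by the Gram–Schmidt process and add the resulting vectors. Désidéri noted that the opposite of this sum decreases all the criteria when the Cholesky factor of the Gram matrix has positive row sums. For a prescribed order of the gradients, this can fail when the condition number $\kappa$ of the Gram matrix is $1+O(n^{-1/2})$. We determine what reordering achieves in two cases. If the gradients have pairwise nonpositive scalar products, a suitable order exists whenever $\kappa\leqslant e$, for every $n$. For arbitrary signs, one exists when $\kappa\leqslant\kappa_0<e$ and $n$ is large, provided each unit gradient has a projection of norm at most $(\ln n)^{-2}$ on the span of the others. The constant $e$ is optimal in both cases: under any bound $\kappa_0>e$, every order may fail, and deciding whether one succeeds is NP-hard. With neither hypothesis, we prove existence for $\kappa\leqslant 1+1/(2+4\ln n)$ and leave the threshold open.

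**RÉSUMÉ**

On cherche un ordre de $n$ gradients indépendants pour lequel la somme des vecteurs de Gram–Schmidt fournit une direction de descente commune. Si leurs produits scalaires mutuels sont négatifs ou nuls, un tel ordre existe dès que le conditionnement de la matrice de Gram ne dépasse pas $e$. Ce seuil vaut asymptotiquement pour des gradients faiblement couplés, sans condition de signe. Au-delà, décider de l'existence d'un tel ordre est NP-difficile.

## Version française abrégée

On note $\lambda$ la plus petite valeur propre de la matrice de Gram des gradients normés, supposés indépendants, et $\kappa$ son conditionnement. Un ordre est dit *admissible* si les quantités $S'_i$ définies en (1) sont toutes strictement positives.

**Théorème 0.1.** *Si les produits scalaires mutuels des gradients sont négatifs ou nuls, il existe un ordre tel que $S'_i\geqslant 1+\ln\lambda$ pour tout $i$. Cet ordre est admissible si $\kappa\leqslant e$.*

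Le Théorème 2.2 étend cette borne à des signes quelconques, avec une erreur qui est petite lorsque chaque gradient est suffisamment proche de l'orthogonal des autres.

**Théorème 0.2.** *La borne $1+\ln\lambda$ est asymptotiquement optimale. Pour tout $\kappa_0>e$, décider de l'existence d'un ordre admissible est NP-difficile, même sous l'hypothèse de signe précédente et avec $\kappa<\kappa_0$.*

## 1. Introduction: admissible orders

Let $J_1,\dots,J_n$ be smooth criteria on $\mathbb R^N$, with $2\leqslant n\leqslant N$. We assume throughout that their gradients at the design-point $Y^0$ are linearly independent, and we put $g_i=\nabla J_i(Y^0)/\|\nabla J_i(Y^0)\|$.

The Multiple-Gradient Descent Algorithm (MGDA) of Désidéri [2] obtains a common descent direction from the shortest vector in the convex hull of the gradients; see also [4]. Remark 4 of [2] offers an explicit alternative. If the Gram–Schmidt process yields the orthonormal vectors $q_1,\dots,q_n$, set

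$$\omega'=\frac1n\sum_{k=1}^n q_k,\qquad S'_i=n\,(g_i,\omega')=\sum_{k=1}^n(g_i,q_k).\tag{1}$$

All the criteria have a negative derivative along $-\omega'$ exactly when all the $S'_i$ are positive. These numbers are the row sums of a Cholesky factor. Their signs are unaffected by rescaling the criteria, but they depend on the order in which the gradients are processed. We ask how far a good choice of order extends the validity of the construction.

**Definition 1.1.** An order is *admissible* if $S'_i>0$ for all $i$. The family is *conflicting* if $(g_i,g_j)\leqslant0$ for all $i\neq j$. Its *coupling* $\delta$ is the largest norm of the projection of some $g_i$ on the span of the other gradients.

Let $G$ be the Gram matrix of the $g_i$, let $\lambda$ be its least eigenvalue, and let $\kappa$ be its condition number. Since $G$ has unit diagonal, $1/\kappa\leqslant\lambda\leqslant1$.

At a given stage of the process, let $R$ be the set of indices not yet taken. Let $M$ be the Gram matrix of the components of the $g_i$ $(i\in R)$ orthogonal to the vectors already constructed. It is a Schur complement of $G$, so

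$$M^{-1}=(G^{-1})_{RR},\qquad M\succeq\lambda I,\qquad M_{ii}\leqslant1.\tag{2}$$

If the next index, or *pivot*, is $p$, the new vector $q$ and the new matrix $M^+$ satisfy

$$(g_i,q)=\frac{M_{ip}}{\sqrt{M_{pp}}},\qquad M^+_{ij}=M_{ij}-\frac{M_{ip}M_{pj}}{M_{pp}}.\tag{3}$$

For a conflicting family, induction on (3) gives $M_{ij}\leqslant G_{ij}\leqslant0$ for $i\ne j$ at every stage.

Put $y_{i,k}=(g_i,q_k)$ if $i$ is taken after step $k$, and $y_{i,k}=0$ otherwise. Since $1-\delta^2=\min_i1/(G^{-1})_{ii}\geqslant\lambda$, we have

$$S'_i=\sum_k y_{i,k}+\Big(1-\sum_k y_{i,k}^2\Big)^{1/2},\qquad \sum_k y_{i,k}^2\leqslant\delta^2\leqslant1-\lambda.\tag{4}$$

Neither a prescribed order nor ordinary pivoting gives a guarantee independent of $n$.

**Lemma 1.2.**

(i) *Every order is admissible if $\delta<n^{-1/2}$. A prescribed order can fail for a conflicting family with $\kappa=(\sqrt n+1)/(\sqrt n-1)$.*

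(ii) *For large $n$, every deterministic rule that selects the pivot from the coefficients $(g_i,q_k)$ already computed fails for some conflicting family with $\kappa=1+O(1/\ln n)$.*

**Proof.** (i) By (4), $S'_i\geqslant\sqrt{1-\delta^2}-\delta\sqrt{n-1}$, which gives the first statement. For the second, take $g_i=e_i$ for $i<n$ and
$$g_n=\sqrt{1-1/n}\;e_n-\frac{e_1+\dots+e_{n-1}}{\sqrt{n(n-1)}}.$$
Then $S'_n=0$ in the natural order, and the extreme eigenvalues of $G$ are $1\pm n^{-1/2}$.

(ii) Take $G_{ij}=-\gamma/\max(i,j)$ for $i\neq j$, where $1/\gamma=\sum_{k=2}^n1/k$. Schur's test with the vector $(j^{-1/2})_j$ gives $\|G-I\|\leqslant4\gamma$. Along the order $n,n-1,\dots,1$, all remaining gradients have the same scalar products with those already taken, hence the same coefficients. The rule cannot distinguish them, so some labeling makes it follow this order. At the pivot $p\geqslant2$, the coefficient of $g_1$ is at most $G_{1p}=-\gamma/p$. Thus $S'_1\leqslant0$. □

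In the next section we prove that the best order gives $\min_iS'_i\geqslant1+\ln\lambda$ for conflicting families, and nearly as much for weakly coupled ones. We then show that this bound is sharp, and that the problem becomes NP-hard immediately beyond the resulting threshold.

We know of no earlier result on the existence of admissible orders. The later variants of MGDA in [3] rescale the orthogonal vectors, and so use a different direction. The symmetric orthonormalization of [9] involves no order and does not always give a common descent direction [8]. Oswald and Zhou [7] reorder a matrix to bound the operator norm of its triangular part, which does not bound individual row sums independently of $n$. The closest idea comes from graph theory. To first order in $G-I$, the number $S'_i-1$ is the sum of $G_{ik}$ over the predecessors $k$ of $i$. In that approximation, Theorem 2.1 is a weighted form of the bound on the degeneracy of a graph by its spectral radius [10].

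## 2. Main results

**Theorem 2.1.** *Every conflicting family has an order in which $S'_i\geqslant1+\ln\lambda$ for all $i$, with strict inequality if $\lambda<1$. This order is admissible if $\lambda\geqslant1/e$, and in particular if $\kappa\leqslant e$.*

**Proof.** Taking a Perron vector on each irreducible block of the nonnegative matrix $I-G$, we obtain $v>0$ with $Gv\geqslant\lambda v$. At each stage put $b_i=\sum_{j\in R}M_{ij}v_j$ and choose

$$p\in\operatorname*{Argmax}_{i\in R}\ \frac{b_i}{\sqrt{M_{ii}}}.\tag{5}$$

This is the orthogonal least squares rule [1], applied to the target $\sum_jv_jg_j$.

Fix $i\in R\setminus\{p\}$ and let $s=-M_{ip}/\sqrt{M_{ii}M_{pp}}\in[0,1)$. By (3) and (5),

$$b_i^+=b_i+s\sqrt{M_{ii}}\,\frac{b_p}{\sqrt{M_{pp}}}\geqslant(1+s)\,b_i,\qquad M_{ii}^+=(1-s^2)M_{ii}.$$

The ratio $b_i/(M_{ii}v_i)$ is initially at least $\lambda$, and this step multiplies it by at least $1/(1-s)$. It never exceeds $1$, because the off-diagonal entries of $M$ are nonpositive. Hence the values $s_1,s_2,\dots$ met before $i$ is taken satisfy $\prod_k(1-s_k)\geqslant\lambda$.

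Now consider the sum of $\sqrt{M_{ii}}$ and the coefficients $y_{i,k}$ obtained so far. It starts at $1$ and equals $S'_i$ when $i$ is about to be taken. One step changes it by

$$\sqrt{M_{ii}}\,\big(\sqrt{1-s^2}-1-s\big)\geqslant\sqrt{1-s^2}-1-s\geqslant\ln(1-s).$$

The two sides of the last inequality agree at $s=0$. Their difference has derivative $s/(1-s)-s/\sqrt{1-s^2}$, which is positive on $(0,1)$. Summing over the steps gives $S'_i\geqslant1+\ln\lambda$. The inequality is strict if some $s_k$ is positive, and otherwise $S'_i=1$. □

For arbitrary signs, the quantities $b_i$ are no longer monotone. We instead draw the pivots at random, with probabilities supplied by the minimum-norm construction of MGDA.

**Theorem 2.2.** *Consider a family with arbitrary signs and coupling $\delta>0$. Suppose that $\varepsilon=\big(\delta\ln(2/\delta)\ln(3n)\big)^{1/2}$ is at most $1$. Then there is an order in which*

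$$S'_i\geqslant1+\ln\lambda-\frac{21\,\varepsilon}{\lambda}\qquad(i=1,\dots,n).\tag{6}$$

*In particular, for each $\kappa_0<e$ and all sufficiently large $n$, every family with $\kappa\leqslant\kappa_0$ and $\delta\leqslant(\ln n)^{-2}$ has an admissible order.*

**Proof.** On $[1/2,1]$ we have $\delta\ln(2/\delta)\geqslant\ln2>1/\ln6$, so the hypothesis forces $\delta<1/2$. Put

$$\eta=\frac{\varepsilon}{\ln(2/\delta)},\qquad\theta=\frac{\eta}{2\delta},\qquad B=\frac1\lambda-1+4\varepsilon.$$

Each of $\eta$, $\delta$, $\delta\ln(2/\delta)$ and $\delta\ln(3n)$ is at most $\varepsilon$, and $B\leqslant4/\lambda$.

*Step 1: a majorant of $G^{-1}$.* For $x>0$,
$$\Big(\frac1x-1\Big)_+\leqslant\frac1{2\delta}\Big(\frac1x-2+x\Big)+\frac{\delta}{2x}.$$
Apply this to $G$, and use $G_{ii}=1$ and $(G^{-1})_{ii}\leqslant1/(1-\delta^2)$. The positive semidefinite part of $G^{-1}-I$ then has diagonal entries at most $\delta/(1-\delta^2)\leqslant2\delta$. Raise them all to $2\delta$. We obtain the Gram matrix $F$ of vectors $f_1,\dots,f_n\in\mathbb R^n$ with

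$$G^{-1}\preceq I+F,\qquad\|f_i\|^2=2\delta,\qquad\|F\|\leqslant\frac1\lambda-1+2\delta.$$

*Step 2: the random order.* Each index carries a weight $w_i$, initially $1$. At a given stage let $X=\sum_{i\in R}w_if_if_i^T$. This matrix has the same norm as $(\sqrt{w_iw_j}\,F_{ij})_{i,j\in R}$, so $F_{RR}\preceq\operatorname{diag}(\|X\|/w_i)$. By (2),

$$P=M-\operatorname{diag}\Big(\frac{w_i}{w_i+\|X\|}\Big)\succeq0.$$

Thus $P$ is the Gram matrix of some vectors $u_i$. The shortest element $\omega=\sum\alpha_iu_i$ of their convex hull satisfies $(u_i,\omega)\geqslant\|\omega\|^2$ for every $i$ [2, Lemma 2.1]. This gives a nonzero vector $\alpha\geqslant0$ with $P\alpha\geqslant0$.

Rescale $\alpha$ so that the numbers $r_i=\alpha_i\sqrt{M_{ii}}$ sum to $1$. Draw the pivot $p$ with probability $r_p$, and update the weights by

$$w_i^+=w_i+\frac{r_iw_i}{1+\eta w_i}\qquad(i\in R).\tag{7}$$

Let $\bar y_{i,k}$ be the conditional mean of $y_{i,k}$ given the previous steps. If $i\in R$ at step $k$, then

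$$\bar y_{i,k}=\sum_{p\in R\setminus\{i\}}M_{ip}\alpha_p\geqslant-\Big(M_{ii}-\frac{w_i}{w_i+\|X\|}\Big)\frac{r_i}{\sqrt{M_{ii}}}\geqslant-\frac{\|X\|}{w_i+\|X\|}\,r_i.\tag{8}$$

The last inequality uses $M_{ii}\leqslant1$. After $i$ has been taken, $\bar y_{i,k}=0$.

*Step 3: $X$ stays bounded.* We follow the trace-exponential method of [11]. It rests on the following consequence of Lieb's concavity theorem [12, Corollary 3.3]: for a fixed symmetric matrix $A$ and a bounded random symmetric matrix $Z$,
$$\mathbb E\operatorname{tr}e^{A+Z}\leqslant\operatorname{tr}\exp\big(A+\ln\mathbb Ee^Z\big).$$
Condition on the previous steps. Put $Z=-\theta w_pf_pf_p^T$ and $U=\sum_{i\in R}(w_i^+-w_i)f_if_i^T$, so that $\theta X^+\preceq\theta X+\theta U+Z$. Since $1-e^{-x}\geqslant x/(1+x)$ for $x\geqslant0$,

$$e^Z=I-\frac{1-e^{-\eta w_p}}{2\delta}\,f_pf_p^T\preceq I-\frac{\theta w_p}{1+\eta w_p}\,f_pf_p^T.$$

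Hence $\ln\mathbb Ee^Z\preceq\mathbb Ee^Z-I\preceq-\theta U$. The trace exponential is monotone, so $\operatorname{tr}e^{\theta X}$ is a positive supermartingale. Its initial value is at most $ne^{\theta\|F\|}$. By the maximal inequality, with probability at least $2/3$ we have at every stage

$$\|X\|\leqslant\|F\|+\frac{\ln(3n)}\theta=\|F\|+2\varepsilon\leqslant B.\tag{9}$$

*Step 4: the total drift.* Assume (9) and fix $i$. While $i\in R$ we have $2\delta w_i\leqslant B$. The update (7) at most doubles a weight, so $w_i$ never exceeds $B/\delta$, even after its last update. Define

$$\psi(w)=\Big(\frac B{w+B}+\delta\Big)\Big(\frac1w+\eta\Big).$$

Consider a step at which $i\in R$, and write $w=w_i$, $r=r_i$. By (4) and (8), $-\bar y_{i,k}$ is at most both $\delta$ and $rB/(w+B)$. Consequently

$$-\bar y_{i,k}\leqslant\Big(\frac B{w+B}+\delta\Big)\frac r{1+r}=\psi(w)\,\frac{w^+-w}{1+r}\leqslant\int_w^{w^+}\psi(x)\,dx.$$

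The last inequality holds because $x^2\psi(x)$ is increasing and $w^+\leqslant(1+r)w$. Summing, and integrating the four terms of $\psi$ over $[1,B/\delta]$, we find

$$\begin{aligned}-\sum_k\bar y_{i,k}&\leqslant\ln(1+B)+\eta B\ln\frac2\delta+\delta\ln\frac B\delta+\eta B\\&\leqslant\ln\frac1\lambda+5\varepsilon+3\varepsilon B\leqslant\ln\frac1\lambda+\frac{17\varepsilon}\lambda.\end{aligned}$$

*Step 5: the fluctuations.* Each factor of the positive product
$$\prod_k\Big(1-\frac{y_{i,k}}{2\delta}\Big)\exp\Big(\frac{\bar y_{i,k}}{2\delta}\Big)$$
has conditional mean at most $1$. By Markov's inequality, with probability at least $2/3$ this product is at most $3n$ for every $i$. We take logarithms and use (4) together with

$$\ln(1-x)\geqslant-x-x^2\qquad(|x|\leqslant1/2).\tag{10}$$

This gives $\sum_k(y_{i,k}-\bar y_{i,k})\geqslant-2\delta\ln(3n)-\delta/2\geqslant-3\varepsilon$.

The square root in (4) is at least $1-\varepsilon$. Hence (6) holds with probability at least $1/3$. For the final statement, note that $\lambda\geqslant1/\kappa_0>1/e$, and that $\varepsilon\to0$ uniformly when $\delta\leqslant(\ln n)^{-2}$. □

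We turn to the lower bounds. For real $K>n$, consider the Gram matrix $A=I-K^{-1}\mathbf 1\mathbf 1^T$. It is invariant under reordering, and its eigenvalues are $1$ and $1-n/K$. Put

$$d_j=\sqrt{\frac{K-j}{K-j+1}},\qquad\ell_j=\frac1{\sqrt{(K-j)(K-j+1)}}.$$

The identity $\ell_j^2=\frac1{K-j}-\frac1{K-j+1}$ shows, by telescoping, that the Cholesky factor $L$ of $A$ and its inverse are given by

$$L_{jj}=d_j,\quad L_{ij}=-\ell_j,\qquad(L^{-1})_{jj}=1/d_j,\quad(L^{-1})_{ij}=\ell_i\qquad(i>j).\tag{11}$$

In what follows $n/K$ stays in a compact subinterval of $(0,1)$, and all estimates are uniform. We have $d_j=1+O(1/n)$ and $\ell_j=(K-j+\frac12)^{-1}+O(n^{-3})$. The row sums $\sigma_i=d_i-\sum_{j<i}\ell_j$ therefore satisfy

$$\sigma_i\geqslant\sigma_n+\frac1K\quad(i<n),\qquad\sigma_n=1+\ln\Big(1-\frac nK\Big)+O\Big(\frac1n\Big).\tag{12}$$

A small perturbation of $A$ makes the last row sum depend on the order, as follows.

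**Lemma 2.3.** *For $k<l$, let $D(k,l)$ be the derivative at $t=0$ of the last row sum of the Cholesky factor of $A+t(e_k-e_l)(e_k-e_l)^T$. Then $D(k,n)\leqslant0$, and*

$$D(k,l)=\tfrac12(\ell_l-\ell_k)+O(n^{-2})\qquad(l<n).$$

**Proof.** Let $\Phi$ keep the strictly lower triangular part of a matrix and half of its diagonal. Differentiating $LL^T=A+t\Delta$ gives the classical formula

$$\dot L=L\,\Phi(C),\qquad C=L^{-1}\Delta L^{-T}.\tag{13}$$

Here $C=zz^T$ with $z=L^{-1}(e_k-e_l)$. Writing $Z_j=z_1+\dots+z_j$, we obtain

$$2D(k,l)=\sum_jL_{nj}\,(Z_j^2-Z_{j-1}^2).$$

By (11), the nonzero entries of $z$ are $z_k=1/d_k$, $z_j=\ell_j$ for $k<j<l$, and $z_l=\ell_l-1/d_l=-d_l$. If $l=n$, then $Z_j$ is nonnegative and nondecreasing for $j<n$, while $0\leqslant Z_n\leqslant Z_{n-1}$. Every term of the sum is then nonpositive.

If $l<n$, we use $Z_j=O(1)$ to get

$$-2D(k,l)=\ell_k+2\sum_{k<j<l}\ell_j^2Z_{j-1}+\ell_l(1-2Z_{l-1})+O(n^{-2}).$$

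Since $\ell_j-\ell_{j-1}=\ell_j^2+O(n^{-3})$, we have for $k<j<l$
$$\ell_j^2Z_{j-1}=\ell_j(Z_j-1)-\ell_{j-1}(Z_{j-1}-1)+O(n^{-3}).$$
As $Z_k=1+O(1/n)$, these terms add up to $\ell_l(Z_{l-1}-1)+O(n^{-2})$. The terms in $Z_{l-1}$ cancel, leaving $-2D(k,l)=\ell_k-\ell_l+O(n^{-2})$. □

**Theorem 2.4.**

(i) *For each $\lambda\in(0,1)$ there are conflicting families with least eigenvalue $\lambda$, with $\kappa\to1/\lambda$ and $\delta=O(n^{-1/2})$ as $n\to\infty$, such that every order gives $\min_iS'_i=1+\ln\lambda+O(1/n)$. If $\lambda<1/e$ and $n$ is large, no order is admissible.*

(ii) *Fix $\kappa_0>e$. Given the rational Gram matrix of the unnormalized gradients, it is NP-hard to decide whether an admissible order exists. This holds even for conflicting families with $\kappa<\kappa_0$ and $\delta\leqslant2n^{-1/2}$.*

**Proof.** We use the general bound

$$\delta^2\leqslant\frac1\lambda\max_i\sum_{j\neq i}G_{ij}^2.\tag{14}$$

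Indeed, the projection of $g_i$ on the span of the others has squared norm $a^T\tilde G^{-1}a$, where $a=(G_{ij})_{j\neq i}$ and $\tilde G\succeq\lambda I$ is their Gram matrix.

(i) Take $K=(n-\lambda)/(1-\lambda)$ and $G=A/(1-1/K)$. The claims follow from (12) and (14).

(ii) We reduce from MAX-CUT. It is NP-hard to decide whether the maximum cut $c^*$ of a simple graph with $\nu$ vertices is at least a given integer $c$, where $1\leqslant c\leqslant\nu^2$ [5]. By adding isolated vertices, we may assume that $\nu$ exceeds any constant depending on $\kappa_0$. Add further isolated vertices until there are $n=\nu^4$ in all. Let
$$\Delta=\sum_{\{i,j\}\text{ edge}}(e_i-e_j)(e_i-e_j)^T$$
be the Laplacian. There are at most $\sqrt n$ edges, so $\|\Delta\|_F\leqslant2\sqrt n$.

Put $t=n^{-4}$ and $h=(\ell_n-\ell_1)/2$. For $K\in[3n/2,2n]$, the number $h$ is bounded above and below by positive multiples of $1/n$. By (12), the function $K\mapsto\sigma_n+th(c-\frac12)$ is negative at $3n/2$ and positive at $2n$. It has a bounded derivative and can be evaluated to any inverse polynomial accuracy in polynomial time. Bisection therefore finds, in polynomial time, a rational $K$ with

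$$\big|\sigma_n+th\,(c-\tfrac12)\big|\leqslant t^2.\tag{15}$$

Our instance is $A+t\Delta$. Its off-diagonal entries are $-1/K+O(t)<0$ and its diagonal entries are $1+O(1/n)$. By (12) and (15), $1-n/K=1/e+O(1/n)$. Thus $\kappa=e+O(1/n)<\kappa_0$, and (14) gives $n\delta^2\leqslant e(1-1/e)^2+o(1)<4$.

Reordering the instance permutes $\Delta$ and leaves $A$ unchanged. From (13) we obtain
$$\dot C=-\Phi(C)C-C\,\Phi(C)^T,\qquad\ddot L=L\big(\Phi(C)^2+\Phi(\dot C)\big).$$
The map $\Phi$ does not increase the Frobenius norm, and the spectrum of $A+s\Delta$ lies in $[1/3,2]$ for $0\leqslant s\leqslant t$. Hence $\|\dot L\|_F=O(\sqrt n)$ and $\|\ddot L\|_F=O(n)$ on this interval. In every order, each row sum has first derivative $O(n)$ and second derivative $O(n^{3/2})$. By (12) and (15), the first $n-1$ row sums are always positive.

Let $\pi(i)$ be the position of vertex $i$, and extend $D$ symmetrically. By linearity of (13) in $\Delta$, the last row sum is

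$$\sigma_n+tD_\pi+O(n^{3/2}t^2),\qquad D_\pi=\sum_{\{i,j\}\text{ edge}}D\big(\pi(i),\pi(j)\big).\tag{16}$$

Let $c_k\leqslant c^*$ be the number of edges leaving the first $k$ vertices. Since $\ell_k$ increases with $k$, Lemma 2.3 gives

$$D_\pi\leqslant\frac12\sum_{k<n}(\ell_{k+1}-\ell_k)\,c_k+O(n^{-3/2})\leqslant h\,\big(c^*+o(1)\big).$$

Conversely, take a maximum cut of the $\nu$-vertex graph. Put one side in the first positions, an isolated vertex last, and the other side just before it. Each cut edge contributes $h+O(\nu n^{-2})$, and each other edge contributes $O(\nu n^{-2})$. Since $\nu^3n^{-2}=o(h)$, we conclude that $\max_\pi D_\pi=h(c^*+o(1))$.

By (15) and (16), the largest possible last row sum is $th\,(c^*-c+\frac12+o(1))$. It is positive if and only if $c^*\geqslant c$. □

**Remark 1.** Theorem 2.1 also gives a criterion for arbitrary signs that is independent of $n$. Let $\hat G$ have unit diagonal and off-diagonal entries $-|G_{ij}|$, and suppose that its least eigenvalue $\hat\lambda$ is positive. Use for $G$ the order that (5) produces for $\hat G$. Induction on (3) gives $M_{ii}\geqslant\hat M_{ii}$ and $|M_{ij}|\leqslant-\hat M_{ij}$ for $i\neq j$; this is the usual comparison for H-matrices [6]. Hence $S'_i\geqslant1+\ln\hat\lambda$.

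**Remark 2.** Every family with $1-\lambda<1/(2+4\ln n)$ has an admissible order, with no hypothesis on signs or coupling. This covers $\kappa\leqslant1+1/(2+4\ln n)$.

To prove it, we may assume that $\beta=1-\lambda>0$. From $M-\lambda I\succeq0$ and $M_{pp}-\lambda\leqslant\beta M_{pp}$ we get $|y_{i,k}|\leqslant\beta$. Give $i\in R$ the weight $w_i=\prod_k\big(1-y_{i,k}/(2\beta)\big)$, the product being taken over the steps already made. Since $w>0$ and $w^T(M-\lambda I)w\geqslant0$, we can choose a pivot with $((M-\lambda I)w)_p\geqslant0$. Then
$$\sum_{i\in R\setminus\{p\}}\frac{w_iM_{ip}}{\sqrt{M_{pp}}}\geqslant-\beta w_p,$$
so the total remaining weight does not increase. Thus $w_i\leqslant n$ throughout. By (4) and (10), $\sum_ky_{i,k}\geqslant-2\beta\ln n-\frac12$, and so $S'_i\geqslant\frac12-\beta(1+2\ln n)>0$.

**Remark 3.** The obstruction of Theorem 2.4 disappears on averaging over orders. For any independent family, draw the pivots as in Step 2 above, but with $P=M-\lambda I$. The conditional mean of $(g_i,q)$ is $(M\alpha)_i\geqslant\lambda\alpha_i\geqslant\lambda r_i$. Each index is taken exactly once, so $\mathbb ES'_i\geqslant\lambda>0$. Some convex combination of the $n!$ vectors $-\omega'$ is therefore always a common descent direction.

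**Remark 4.** We have not determined the threshold for families that are neither conflicting nor weakly coupled. Remark 2 and Theorem 2.4 place it between $1+1/(2+4\ln n)$ and $e+o(1)$. We conjecture that $\kappa\leqslant e$ suffices for all families.

## References

[1] S. Chen, S.A. Billings, W. Luo, Orthogonal least squares methods and their application to non-linear system identification, International Journal of Control 50 (1989) 1873–1896.

[2] J.-A. Désidéri, Multiple-gradient descent algorithm (MGDA) for multiobjective optimization, C. R. Acad. Sci. Paris, Ser. I 350 (2012) 313–318.

[3] J.-A. Désidéri, MGDA variants for multi-objective optimization, INRIA Research Report No. 8068, 2012.

[4] J. Fliege, B.F. Svaiter, Steepest descent methods for multicriteria optimization, Mathematical Methods of Operations Research 51 (2000) 479–494.

[5] M.R. Garey, D.S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, Theoretical Computer Science 1 (1976) 237–267.

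[6] T.A. Manteuffel, An incomplete factorization technique for positive definite linear systems, Mathematics of Computation 34 (1980) 473–497.

[7] P. Oswald, W. Zhou, Random reordering in SOR-type methods, Numerische Mathematik 135 (2017) 1207–1220.

[8] P. Quinton, V. Rey, Jacobian descent for multi-objective optimization, arXiv:2406.16232.

[9] D. Senushkin, N. Patakin, A. Kuznetsov, A. Konushin, Independent component alignment for multi-task learning, in: Proceedings of the IEEE/CVF Conference on Computer Vision and Pattern Recognition, 2023.

[10] G. Szekeres, H.S. Wilf, An inequality for the chromatic number of a graph, Journal of Combinatorial Theory 4 (1968) 1–3.

[11] J.A. Tropp, Freedman's inequality for matrix martingales, Electronic Communications in Probability 16 (2011) 262–270.

[12] J.A. Tropp, User-friendly tail bounds for sums of random matrices, Foundations of Computational Mathematics 12 (2012) 389–434.
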